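# Retained quadratic models in random subspaces: near-optimal derivative-free minimization of convex quadratics under arbitrary eigenvalue bounds, with a nonconvex application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspaces make model-based derivative-free optimization (DFO) affordable in high dimensions, but it has been unclear when quadratic models repay the function evaluations they consume. This paper answers the question for convex quadratic objectives with exact function values. Suppose that the Hessian eigenvalues are at most $\lambda_1\ge\dots\ge\lambda_n$, the eigenvectors are unknown, and a minimizer lies within distance $R$. Put $\kappa_i=\lambda_iR^2/\epsilon$. If $\kappa_1\ge32$, then the worst-case number of evaluations that randomized algorithms need to reach accuracy $\epsilon$ is
$$\sum_i\min\{\kappa_i,\sqrt{\kappa_i},i\},$$
up to factors logarithmic in this sum. One algorithm, with no problem-dependent parameters, attains the upper bound. It retains a quadratic model on a random subspace and combines it with first-order models on fresh subspaces. For $\lambda_i=i^{-\nu}$ with $\nu>2$, it uses $\widetilde O(\epsilon^{-2/(\nu+2)})$ evaluations in any dimension.

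We also treat nonconvex functions that are bounded below and have an $M$-Lipschitz Hessian with singular values at most $\lambda_i$. Given these bounds, and after a start-up cost, we find approximate second-order stationary points in $O(\epsilon^{-3/2})$ iterations. Each iteration uses on average $\widetilde O\big(n+\sum_i\min\{i^{1/3},\lambda_i^{1/2}(M\epsilon)^{-1/4}\}\big)$ exact evaluations. No matching lower bound is proved for this class.

## 1 Introduction

Derivative-free optimization (DFO) minimizes a function that can be evaluated but whose derivatives are unavailable [2]. Evaluations are often expensive, so their number is the usual measure of cost. Model-based methods spend them on interpolation. In $\mathbb R^n$, a linear model takes order $n$ values and a determined quadratic model takes order $n^2$.

Random subspace methods avoid these costs by modeling the objective on a few directions at a time. Cartis and Roberts [3] develop such a method for least squares, and Hare, Roberts and Royer [5] study the choice of subspace dimension. Chen, Hare and Wiebe [1] construct $Q$-fully quadratic models for general objectives, on subspaces that contain both retained and new directions. Second-order guarantees for subspace quadratic models appear in [4].

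The experiments in [1] leave a basic question open. Measured in evaluations, linear models generally beat quadratic ones, and models built from least-squares residuals beat both. The convergence theory in [1] uses only first-order accuracy and cannot distinguish these models. When is curvature worth measuring, and how many evaluations does the best method need?

For convex quadratics, the answer is known when only the largest Hessian eigenvalue is bounded. With $\kappa_i=\lambda_iR^2/\epsilon$ as in the abstract, Dorn et al. [6] prove that $\Theta(n\min\{n,\sqrt{\kappa_1}\})$ evaluations are necessary and sufficient. Full-space methods attain this bound, so any advantage of subspaces must come from the rest of the spectrum. Omiya, Poirion and Takeda [8] obtain $O((n\sum_i\kappa_i)^{1/2})$ directional derivatives. Yue et al. [7] report $\widetilde O(\sum_i\kappa_i)$ and $\widetilde O(n+\sum_i\sqrt{\kappa_i})$ evaluations. Gradient methods can beat the rate $\epsilon^{-1/2}$ under spectral decay [18], but finite differences multiply their cost by $n$.

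This paper shows that, for all eigenvalue bounds with $\kappa_1\ge32$, the complexity for convex quadratics is
$$\mathcal N=\sum_{i=1}^n\min\{\kappa_i,\sqrt{\kappa_i},i\}\tag{1}$$
up to logarithmic factors (Theorems 3 and 4). The three entries are the costs of handling the $i$-th eigenvalue by random search, by momentum, and by adding an $i$-th direction to a determined quadratic model.

The main point is that the third price can be paid without finding any eigenvector. For example, suppose that $k$ eigenvalues are arbitrarily large and the others satisfy $\kappa_i=O(1)$. Then $\widetilde O(n+k^2)$ evaluations suffice, although it takes about $nk$ numbers to write down the outlying eigenvectors.

We then turn to nonconvex functions with an $M$-Lipschitz Hessian, the class studied in [1]. Let $\lambda_i$ bound the Hessian singular values everywhere, and now put $\kappa_i=\lambda_i/\sqrt{M\epsilon}$. For small $\epsilon$, known evaluation bounds are $\widetilde O(\epsilon^{-3/2})$ times one of
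$$n\sqrt{\kappa_1},\qquad n^{4/3},\qquad n+\sum_i\sqrt{\kappa_i}.$$
The first two follow from [10] and [9] by finite differences, and the third is from [7]. Theorem 6 replaces this factor by $n+\sum_i\min\{i^{1/3},\sqrt{\kappa_i}\}$. If $n^{3/4}$ of the $\kappa_i$ equal $n^2$ and the others equal $1$, the new factor is $O(n)$, while all three earlier factors are at least $n^{4/3}$.

Several ingredients come from other areas.

- Our subspace estimate is a Nyström approximation bound of the kind in [11, 12]. Related ideas remove outlying eigenvalues from explicitly given linear systems [13, 14].
- The momentum weights are damped fractional integration weights [19]. Using a fractional exponent to control sampling noise is due to Yarotsky [15].
- Reusing a Hessian over many iterations follows [16, 9].
- The lower bound combines the theorem of [6] with a rotation argument in the tradition of [20].

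Section 2 presents the algorithm and analyzes its components. Section 3 proves the complexity bounds for quadratics and compares types of models. Section 4 treats nonconvex problems, and Section 5 concludes.

### 1.1 Notation and background definitions

Norms are Euclidean or spectral, and $A^\dagger$ is the Moore–Penrose pseudoinverse. The $i$-th largest eigenvalue of a symmetric matrix $A$ is $\lambda_i(A)$. Eigenvalues and their bounds are zero for $i>n$. We write
$$\varphi(\kappa)=\min\{\kappa,\sqrt\kappa\},\qquad \tau_k(A)=\lambda_{k+1}(A)+\frac1k\sum_{i>k}\lambda_i(A).$$
A Gaussian vector or matrix has independent standard normal entries. The notation $\widetilde O$ hides logarithmic factors. Function values and arithmetic are exact throughout.

**Definition 1.** Given $\lambda_1\ge\dots\ge\lambda_n\ge0$, $R>0$ and $x_0\in\mathbb R^n$, the class $\mathcal Q(\lambda,R)$ consists of the convex quadratics whose Hessian $H$ satisfies $\lambda_i(H)\le\lambda_i$ for all $i$ and which have a minimizer $x^*$ with $\|x^*-x_0\|\le R$. A point $x$ is an *$\epsilon$-solution* if $f(x)-f(x^*)\le\epsilon$.

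**Lemma 1.** *Let $D=\Omega/\sqrt k$, where $\Omega\in\mathbb R^{n\times9k}$ is Gaussian. Fix $A\succeq0$ and a matrix $U$ with at most $k$ orthonormal columns. Each of the inequalities*
$$\|D^\top AD\|\le17\big(\|A\|+\operatorname{tr}(A)/k\big),\qquad \sigma_{\min}(U^\top D)\ge1$$
*holds with probability at least $1-e^{-k/2}$.*

*Proof.* Each of the bounds
$$\|A^{1/2}\Omega\|\le\sqrt{\operatorname{tr}A}+\sqrt{\|A\|}\,(3\sqrt k+t),\qquad\sigma_{\min}(U^\top\Omega)\ge2\sqrt k-t$$
fails with probability at most $e^{-t^2/2}$; see [11, Propositions 10.1 and 10.3] and [17, Theorem II.13]. Take $t=\sqrt k$, and apply the Cauchy–Schwarz inequality to the first bound. ∎

## 2 Retained quadratic model algorithm

In this section, $f$ is a convex quadratic with Hessian $H$ and minimizer $x^*$.

### 2.1 Model construction

Let $D=[d_1\cdots d_p]$. For quadratics, the interpolation formulae of [1] are exact:
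$$d_i^\top Hd_j=f(x+d_i+d_j)-f(x+d_i)-f(x+d_j)+f(x),\tag{2}$$
$$d^\top\nabla f(x)=2f(x+d)-\tfrac12f(x+2d)-\tfrac32f(x).\tag{3}$$
Hence $D^\top HD$ costs $(p+1)(p+2)/2$ evaluations. If this matrix is retained, then the quadratic model on any translate of the subspace costs only $2p+1$ more. We use that model to correct a point before sampling new directions there.

**Definition 2.** Let $B$ be symmetric with $BD^\top HDB\preceq B$. The associated *correction* and *reduced Hessian* are
$$\pi(x)=x-DBD^\top\nabla f(x),\qquad S=H-HDBD^\top H.$$

**Lemma 2.** *We have $0\preceq S\preceq H$. With $e=x-x^*$,*
$$\nabla f(\pi(x))=Se,\qquad f(\pi(x))-f(x^*)\le\tfrac12e^\top Se.$$
*For $\ell\ge0$, the matrix $B=(D^\top HD+\ell I)^\dagger$ satisfies Definition 2. Its reduced Hessian $S_\ell$ obeys*
$$e^\top S_\ell e=\min_z\big\{(e+Dz)^\top H(e+Dz)+\ell\|z\|^2\big\}.\tag{4}$$

*Proof.* The identity $\pi(x)-x^*=(I-DBD^\top H)e$ gives the gradient formula. With $y=D^\top He$, it also gives
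$$2\big(f(\pi(x))-f(x^*)\big)=e^\top He-2y^\top By+y^\top BD^\top HDBy\le e^\top Se.$$
Thus $S\succeq0$. The condition on $B$ implies $B\succeq0$, so $S\preceq H$. The last choice of $B$ satisfies $B(D^\top HD+\ell I)B=B$, and the minimum in (4) is attained at $z=-By$. ∎

### 2.2 Complete algorithm

The algorithm consists of a main loop and one subroutine. The absolute constant $C_0$ is fixed in Theorem 2.

**Algorithm 1 (main algorithm).** Input: $x_0$. For $k=8,16,32,\dots$, perform the following steps, keeping the best point evaluated so far.

1. Draw $D$ as in Lemma 1 and compute $D^\top HD$ by (2). Let $\pi$ be the correction with $B=(D^\top HD)^\dagger$.
2. Draw a Gaussian vector $\xi$ and compute $Z=\xi^\top\nabla f(\pi(x_0+\xi))-\xi^\top\nabla f(\pi(x_0))$ by (3). This includes an evaluation at $\pi(x_0)$.
3. If $Z>0$, run Algorithm 2 with $T=k$, $q=\lceil C_0k\ln k\rceil$ and each of the values
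$$L=\frac{2^jZ}{100k},\qquad j=0,\dots,\lceil\log_2(4\cdot10^6k)\rceil.$$
Evaluate $f$ at each output.

**Algorithm 2 (momentum algorithm).** Input: $x_0$, a correction $\pi$, $L>0$, and integers $T\ge8$ and $q\ge1$. Set
$$\alpha=2-\frac1{\ln T},\quad\beta=1-\frac1T,\quad w_j=\beta^j\prod_{i=1}^j\frac{\alpha+i-1}{i},\quad\bar t=\lceil8T\ln T\rceil.$$
For $t=0,\dots,\bar t-1$, draw a Gaussian matrix $\Omega_t\in\mathbb R^{n\times q}$ and compute
$$g_t=\frac1q\Omega_t\Omega_t^\top\nabla f(\pi(x_t)),\qquad x_{t+1}=x_0-\frac1L\sum_{s=0}^tw_{t+1-s}\,g_s.$$
Return $\pi(x_{\bar t})$.

An iteration of Algorithm 2 needs one correction and $q$ directional derivatives. Stage $k$ of Algorithm 1 therefore uses $O(k^2\ln^3k)$ evaluations.

### 2.3 Subspace quality

The retained subspace may be almost orthogonal to the leading eigenvectors. It nevertheless removes all dependence on the $k$ largest eigenvalues.

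**Theorem 1.** *Let $D$ be as in Lemma 1. With probability at least $1-2e^{-k/2}$, we have $\|S_\ell\|\le18\tau_k(H)+\ell$ for all $\ell\ge0$.*

*Proof.* Let $U$ contain $\min\{k,n\}$ leading orthonormal eigenvectors of $H$, and put $H_2=H(I-UU^\top)$. By Lemma 1, with the stated probability, $\sigma_{\min}(U^\top D)\ge1$ and $\|H_2^{1/2}D\|^2\le17\tau_k(H)$.

Given $e$, take $z=-(U^\top D)^\dagger U^\top e$. Then $\|z\|\le\|U^\top e\|$ and $U^\top(e+Dz)=0$. Hence
$$(e+Dz)^\top H(e+Dz)\le\Big(\sqrt{\lambda_{k+1}(H)}\,\|(I-UU^\top)e\|+\sqrt{17\tau_k(H)}\,\|U^\top e\|\Big)^2\le18\tau_k(H)\|e\|^2.$$
Insert this $z$ into (4). ∎

### 2.4 Momentum stability

The vector $g_t$ is a very noisy estimate of the gradient when $q\ll n$. Choosing $\alpha$ slightly below $2$ damps this noise at all scales of curvature simultaneously. Using the principal branch, define
$$\psi(z)=(1-z)^\alpha,\qquad V_a(z)=\frac{1-\psi(z)}{(1-a)\psi(z)+a}=\sum_{j\ge1}v_j(a)z^j.$$

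**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For $0<a\le1/4$, the function $V_a$ is analytic in the open unit disc, and*
$$a|v_j(a)|\le8\ln T,\qquad I(a):=\sum_{j\ge1}\beta^jv_j(a)^2\le C_1\ln T\,\min\{a^{-3/2},T^3\}.$$

*Proof.* Put $\theta=1/\ln T\le1/2$. For $|z|\le1$, write $s=|1-z|$ and $u=(1-a)s^\alpha$. Since $|\arg\psi|\le\pi-\theta\pi/2$,
$$|(1-a)\psi+a|^2\ge(u-a)^2+4ua\sin^2\frac{\theta\pi}4\ge(u-a)^2+\theta^2ua\ge\frac{(u-a)^2+\theta^2a^2}2.\tag{5}$$
Thus $V_a$ is analytic in the disc and continuous on its closure. As $|1-\psi|\le5$, we have $a|V_a|\le8/\theta$. Cauchy's estimate gives the first bound.

By Parseval's identity, $I(a)\le\pi^{-1}\int_0^\pi|V_a(e^{\mathrm i\omega})|^2d\omega$. Where $s\ge1$, we have $u-a\ge1/2$, so this part of the integral is $O(1)$. Where $s\le1$, we have $d\omega\le2\,ds$. Put $s_a=(a/(1-a))^{1/\alpha}\le2\sqrt a$. Since $u=a(s/s_a)^\alpha$ and $\alpha\ge1$, we have $|u-a|\ge a|s/s_a-1|$. Consequently,
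$$\int_0^1\frac{ds}{(u-a)^2+\theta^2a^2}\le\frac{s_a}{a^2}\int_{\mathbb R}\frac{dy}{y^2+\theta^2}\le\frac{2\pi}{\theta a^{3/2}}.$$
By (5), $I(a)=O(a^{-3/2}\ln T)$. This proves the lemma for $a>1/(16T^2)$.

For smaller $a$, use also the circle $z=\sqrt\beta e^{\mathrm i\omega}$, $|\omega|\le\pi$. There $s\ge1/(2T)$, and $s\ge c(T^{-1}+|\omega|)$ for an absolute $c>0$. Thus $|\psi|\ge s^2/\sqrt2\ge1/(6T^2)$, which gives $|(1-a)\psi+a|\ge\frac38|\psi|$. Parseval's identity yields
$$I(a)=O\Big(\int_0^\pi(T^{-1}+\omega)^{-4}d\omega\Big)=O(T^3).\qquad∎$$

**Theorem 2.** *Let $C_0=4C_1$. Suppose that the reduced Hessian $S$ of $\pi$ satisfies*
$$\|S\|\le L/4,\qquad qT\ge C_0\ln T\sum_i\varphi\big(T^2\lambda_i(S)/L\big).\tag{6}$$
*Then the output $x$ of Algorithm 2 satisfies $\mathbb E[f(x)]-f(x^*)\le24L\|x_0-x^*\|^2/T^2$.*

*Proof.* Put $\mu=L/T^2$, $e_t=x_t-x^*$ and $R_0=\|e_0\|$. By Lemma 2, $g_t=Se_t+\zeta_t$, where the $\zeta_t$ are martingale differences with conditional covariance
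$$\frac1q\big(\|Se_t\|^2I+Se_te_t^\top S\big)\preceq\frac2q\|Se_t\|^2I.$$

Directions in the kernel of $S$ affect neither $Se_t$ nor $e_t^\top Se_t$. Consider the coordinate along an eigenvector with eigenvalue $aL>0$. The series $W(z)=\sum_{j\ge1}w_jz^j$ equals $1/\psi(\beta z)-1$, so $W(z)/(1+aW(z))=V_a(\beta z)$. Solving the recursion in this coordinate gives
$$e_t=r_t(a)e_0-\frac1L\sum_{j=1}^t\beta^jv_j(a)\zeta_{t-j},\qquad r_t(a)=1-a\sum_{j=1}^t\beta^jv_j(a).\tag{7}$$

We first bound the mean $\bar e_t=\mathbb E[e_t]$. Since $\psi(\beta)=T^{-\alpha}\le3/T^2$,
$$0\le1-aV_a(\beta)=\frac{\psi(\beta)}{(1-a)\psi(\beta)+a}\le\min\Big\{1,\frac3{aT^2}\Big\}.$$
By Lemma 3, $r_t(a)$ differs from this quantity by at most $8T^2\beta^t$. With $h_t=1+T^8\beta^t$, it follows that
$$\|S\bar e_t\|^2\le18\mu^2R_0^2h_t,\qquad\bar e_t^\top S\bar e_t\le6\mu R_0^2h_t.\tag{8}$$

We next bound the noise. Lemma 3 implies
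$$a^2I(a)\le\frac{C_1\ln T}{T}\,\varphi(aT^2),\qquad aI(a)\le C_1T\ln T\,\varphi(aT^2).$$
Let $a_i$ range over the positive numbers $\lambda_i(S)/L$. By (6),
$$\frac2q\sum_ia_i^2I(a_i)\le\frac12,\qquad\frac2q\sum_ia_iI(a_i)\le\frac{T^2}2.\tag{9}$$
Write $\Gamma_t=\mathbb E\|Se_t\|^2$. Martingale differences are orthogonal, so (7) and (8) give
$$\Gamma_t\le18\mu^2R_0^2h_t+\frac2q\sum_i\sum_{j=1}^ta_i^2\beta^{2j}v_j(a_i)^2\,\Gamma_{t-j}.$$
Since $h_{t-j}\le\beta^{-j}h_t$, induction and (9) show that $\Gamma_t\le36\mu^2R_0^2h_t$. In the same way,
$$\mathbb E[e_t^\top Se_t]\le6\mu R_0^2h_t+\frac1L\cdot\frac{T^2}2\cdot36\mu^2R_0^2h_t=24\mu R_0^2h_t.$$
Finally, $h_{\bar t}\le2$, and Lemma 2 completes the proof. ∎

## 3 Convergence analysis

In this section, $\kappa_i=\lambda_iR^2/\epsilon$ and $\mathcal N$ is given by (1).

### 3.1 Upper bound

Algorithm 1 is not given $\lambda$, $R$ or $\epsilon$. The following guarantee holds for every choice of them.

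**Theorem 3.** *For every $f\in\mathcal Q(\lambda,R)$ and $\epsilon>0$, with probability at least $2/3$, Algorithm 1 finds an $\epsilon$-solution within $O\big((\mathcal N+2)\ln^3(\mathcal N+2)\big)$ evaluations. The implied constant is absolute.*

*Proof.* Put $\mu=\epsilon/(52000R^2)$, and consider the first stage with $k^2\ge104000\,\mathcal N$. The cost up to the end of this stage is as claimed, and
$$\sum_i\min\{\varphi(\lambda_i/\mu),i\}\le k^2/2.$$
We must have $\lambda_k\le k^2\mu$, since otherwise the first $k$ terms would sum to $k(k+1)/2$. For $i>k$, the $i$-th term therefore equals $\varphi(\lambda_i/\mu)$, and $\lambda_i/\mu\le k\varphi(\lambda_i/\mu)$. Hence
$$\sum_{i>k}\varphi(\lambda_i/\mu)\le k^2/2,\qquad\tau_k(H)\le\tfrac32k^2\mu.\tag{10}$$
By Theorem 1, $\|S\|\le27k^2\mu$ except with probability $2e^{-4}<0.04$. Condition on such a $D$. If $S=0$, then $\pi(x_0)$ is a minimizer, so suppose that $S\ne0$.

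Call $L$ *admissible* if
$$\|S\|\le L/4\quad\text{and}\quad\sum_i\varphi(k^2\lambda_i(S)/L)\le k^2.$$
Admissible values satisfy (6) and form an interval $[L_*,\infty)$. The value $108k^2\mu$ is admissible. Indeed, each of the first $k$ terms of the sum is at most $k/2$, and the remaining terms are bounded by (10) because $S\preceq H$. Moreover, $\kappa/k\le\varphi(\kappa)\le\kappa$ for $0\le\kappa\le k^2$, so
$$\operatorname{tr}(S)/k\le L_*\le4\operatorname{tr}S.$$

Step 2 computes $Z=\xi^\top S\xi$. Markov's inequality gives $\mathbb P[Z>100\operatorname{tr}S]\le0.01$. Also, $\mathbb E\exp(-sZ/\operatorname{tr}S)\le(1+2s)^{-1/2}$ for $s\ge0$. Taking $s=5000$ gives $\mathbb P[Z<10^{-4}\operatorname{tr}S]\le0.02$.

Outside these two events, Step 3 tries some $L\in[L_*,2L_*]$. By Theorem 2, that run has expected error at most $24\cdot216\,\mu R^2<\epsilon/10$. The total failure probability is at most $0.04+0.03+0.1<1/3$. ∎

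### 3.2 Lower bound

An algorithm *solves* a class with budget $N$ if, on every member, it makes at most $N$ evaluations and returns an $\epsilon$-solution with probability at least $2/3$. It may be adaptive and randomized, and it may know the class. We take $x_0=0$. The first lemma is due to Dorn et al.

**Lemma 4** ([6, Theorem 2.1 and Corollary 2.2])**.** *Let $0<\epsilon\le LR^2/32$. Consider the convex quadratics on $\mathbb R^m$ with Hessian norm at most $L$ and a minimizer of norm at most $R$. Solving this class requires*
$$N\ge\max\Big\{\frac{5m}{16},\ \frac m{4096}\min\big\{m,\sqrt{LR^2/\epsilon}\big\}\Big\}.$$

The second lemma accounts for the small eigenvalues. Its proof shows that, on a randomly rotated function, every algorithm works in a uniformly random subspace.

**Lemma 5.** *Let $\kappa_1\ge4$ and $d=\sum_{i\ge2}\min\{\kappa_i,1\}$. Solving $\mathcal Q(\lambda,R)$ requires $N+1>d/20$.*

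*Proof.* Suppose that $p:=N+1\le d/20$. Put $\mu=\epsilon/R^2$ and $W=\operatorname{diag}(\min\{\kappa_i,1\})_{i\ge2}$. Define
$$f_0(y_1,y')=\tfrac\mu2\big(4(y_1-R)^2+y'^\top Wy'\big),\qquad f(x)=f_0(U^\top x),$$
where $U$ is a Haar orthogonal matrix. Then $f\in\mathcal Q(\lambda,R)$.

Fix the algorithm's random seed, and count its output as query number $p$. By Gram–Schmidt, choose orthonormal $u_1,\dots,u_p$ such that query $t$ lies in the span of $u_1,\dots,u_t$. Use a fixed rule when a query adds no new direction. The vectors $U^\top u_1,\dots,U^\top u_{t-1}$ determine the first $t-1$ answers, and hence $u_t$. Given these vectors, $U^\top u_t$ is uniform on the unit sphere of their orthogonal complement.

Thus $U^\top$ maps the output into a subspace distributed as the range of a Gaussian $n\times p$ matrix. Let $g^\top$ be the first row of that matrix and $\Omega$ its remaining rows. The minimum of $f_0$ on the subspace is
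$$\frac{\epsilon}{2(1/4+X)},\qquad X=g^\top(\Omega^\top W\Omega)^{-1}g.$$
Success therefore requires $X\ge1/4$.

Each diagonal entry of $(\Omega^\top W\Omega)^{-1}$ is $1/Y$, where $Y$ is the squared distance from one column of $W^{1/2}\Omega$ to the span of the others. Given the other columns, $Y$ has the law of $\sum_ib_i\xi_i^2$, with $\xi$ Gaussian, $b_i\in[0,1]$ and $\sum_ib_i\ge d-p+1$. Since $1+2sb\ge(1+2s)^b$ for $b\in[0,1]$, the conditional mean of $1/Y$ is
$$\int_0^\infty\prod_i(1+2sb_i)^{-1/2}ds\le\int_0^\infty(1+2s)^{-(d-p+1)/2}ds=\frac1{d-p-1}.$$
Hence $\mathbb E[X]\le p/(d-p-1)\le1/18$. The success probability, averaged over $U$, is at most $2/9$. This is a contradiction. ∎

**Theorem 4.** *There is an absolute $c>0$ such that, if $\kappa_1\ge32$, solving $\mathcal Q(\lambda,R)$ requires $N\ge c\,\mathcal N/\ln(\mathcal N+2)$.*

*Proof.* Let $\kappa_i\ge32$. The class of Lemma 4 with $m=i$ and $L=\lambda_i$ embeds in $\mathcal Q(\lambda,R)$ by ignoring the last $n-i$ variables. Therefore $N\ge1$, $i\le4N$ and $\min\{i,\sqrt{\kappa_i}\}\le4096N/i$. These indices contribute at most $4096N(1+\ln(4N))$ to $\mathcal N$.

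Every other index contributes at most $6\min\{\kappa_i,1\}$. By Lemma 5, their total is at most $120(N+1)$. Thus $\mathcal N=O(N\ln(2N))$, which proves the claim. ∎

### 3.3 Comparison of models

Let $\lambda_i=\lambda_1i^{-\nu}$ with $\nu>1$. Write $\kappa=\kappa_1\ge32$ and suppose that $n\ge\kappa^{1/\nu}$. Constants in this subsection may depend on $\nu$. Summing (1) gives
$$\mathcal N\asymp\begin{cases}\kappa^{1/\nu},&1<\nu<2,\\ \sqrt\kappa\,\ln\kappa,&\nu=2,\\ \kappa^{2/(\nu+2)},&\nu>2.\end{cases}$$
For $\nu>2$, the next theorem shows that neither fresh quadratic models nor momentum alone attains this exponent.

**Theorem 5.** *Let $\nu>2$, and require expected error at most $\epsilon$ on all of $\mathcal Q(\lambda,R)$.*

1. *Suppose that each iteration builds a determined quadratic model on a fresh uniform subspace of fixed dimension $p$ and moves to its minimizer. Then $\Omega(\kappa^{2/\nu})$ evaluations are needed, for every choice of $p$.*
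2. *Suppose that the iterates and output have the form $x_t=x_0-\sum_{s<t}h_{ts}g_s$, where the scalars $h_{ts}$ are fixed in advance and $g_s$ is conditionally unbiased for $\nabla f(x_s)$. Then $\Omega(\sqrt\kappa)$ iterations are needed.*

*Proof.* Put $\mu=\epsilon/R^2$. In part 1, at least one iteration is needed, and each costs at least $p^2/2$ evaluations. If $\lambda_{2p+3}<8\mu$, then $p=\Omega(\kappa^{1/\nu})$ and we are done.

Otherwise, take $H=\operatorname{diag}(\lambda_{2p+2}I_{2p+2},8\mu,0)$, with initial error $R$ in coordinate $2p+3$. An iteration multiplies the error by $I-\Omega(\Omega^\top H\Omega)^{-1}\Omega^\top H$, with $\Omega\in\mathbb R^{n\times p}$ Gaussian. In row $2p+3$, the off-diagonal entries have mean zero by sign symmetry. By the inverse Wishart mean, the diagonal entry has mean at least $1-8\mu/\lambda_{2p+2}$. Expected error at most $\epsilon$ requires the mean of this coordinate to fall to $R/2$, which takes at least $\lambda_{2p+2}/(16\mu)$ iterations. The cost is $\Omega(p^{2-\nu}\kappa)$, and here $p\le\kappa^{1/\nu}$. This proves part 1.

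For part 2, take a quadratic in one coordinate with curvature $\lambda\in[0,\lambda_1]$. The mean error is $r_t(\lambda)R$, where $r_t$ is a polynomial of degree at most $t$ with $r_t(0)=1$. Bernstein's inequality for $y\,r_t(\lambda_1y^2)$ at $y=0$ gives $\max_\lambda\lambda r_t(\lambda)^2\ge\lambda_1/(2t+1)^2$. By Jensen's inequality, $(2t+1)^2\ge\kappa/2$. ∎

Algorithm 1 also meets this expected-error requirement with $\widetilde O(\kappa^{2/(\nu+2)})$ evaluations. It suffices to take the best of $x_0$ and $O(\ln\kappa)$ independent runs with the budget for $\epsilon/2$.

**Remark 1.** Suppose that $f=\frac12\|F\|^2$ with $F$ affine, and that an evaluation returns $F(x)$. Put $d'=\sum_i\min\{\kappa_i,1\}$ and $k=\lceil18d'\rceil$. A square-of-linear model, as in [1, 3], determines $\pi(x_0)$ from $9k+1$ evaluations. Since $\tau_k(H)\le2\epsilon d'/(kR^2)$, Theorem 1 makes this point an $\epsilon$-solution with probability at least $2/3$. The proof of Lemma 5 also applies to this oracle, so its complexity is of order $d'\asymp\kappa^{1/\nu}$. Access to residuals thus improves the exponent exactly when $\nu>2$.

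## 4 General unconstrained problems

We now allow $f$ to be nonconvex, with eigenvectors that vary from point to point.

**Assumption 1.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla^2f$ is $M$-Lipschitz.

**Assumption 2.** For all $x$ and $i$, the $i$-th largest singular value of $\nabla^2f(x)$ is at most $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_n$.

The algorithm of this section is given $M$, $f_{\rm low}$, $\lambda$ and $\epsilon$. We redefine $\kappa_i=\lambda_i/\sqrt{M\epsilon}$ and set
$$\mathcal N'=n+\sum_{i=1}^n\min\{i^{1/3},\sqrt{\kappa_i}\},\quad K=1+\Big\lceil\frac{192\sqrt M(f(x_0)-f_{\rm low})}{\epsilon^{3/2}}\Big\rceil,\quad\Xi=3nK(1+\kappa_1).$$
Replacing $f(x)$ by $f(rx)/(\epsilon r)$, with $r=\sqrt{\epsilon/M}$, lets us assume that $M=\epsilon=1$ and $\lambda_i=\kappa_i$.

Let $c_1,c_2,c_3$ be sufficiently large absolute constants, chosen in this order. Put
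$$J=\lceil c_1\ln\Xi\rceil,\qquad k=\lceil(2\mathcal N')^{3/4}+c_3\ln\Xi\rceil,\qquad\delta=\Xi^{-c_3},\qquad\eta=\frac1{1600\,\Xi}.$$
Since $\sum_{i\le k}i^{1/3}\ge\frac34k^{4/3}>\mathcal N'$, we must have $\kappa_k\le k^{2/3}$. It follows that
$$n+\sum_{i>k}\sqrt{\kappa_i}\le k^{4/3},\qquad\sum_{i>k}\kappa_i\le k^{5/3}.\tag{11}$$

### 4.1 Reusing an old model

A retained model built at $\bar x$ remains useful far from $\bar x$. We first work with exact directional derivatives, and replace them by finite differences in the proof of Theorem 6.

**Lemma 6.** *Fix $x$, $\bar x$ and $\sigma\ge1$ such that $\|x-\bar x\|\le k^{2/3}$ and $A:=\nabla^2f(x)+\sigma I\succeq\sigma I/4$. With probability at least $1-3e^{-k/2}$, the matrix $D$ of Lemma 1 has the following property. Given $D^\top\nabla^2f(\bar x)D$, a routine $\operatorname{Solve}(x,\sigma,b)$ returns, for every $b$, a vector $s$ with*
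$$\mathbb E\big[\|s-A^{-1}b\|\,\big|\,D\big]\le\delta\|A^{-1}b\|.$$
*The routine uses $O(k^{4/3}\ln^3\Xi)$ directional derivatives of $m(s)=\frac12s^\top As-b^\top s$.*

*Proof.* Let $E=\nabla^2f(x)-\nabla^2f(\bar x)$, so $\|E\|\le k^{2/3}$. By (11), $E$ is within trace-norm distance $2k^{5/3}$ of a matrix of rank at most $2k$. Its singular values after the first $2k$ therefore sum to at most $2k^{5/3}$. Hence $\operatorname{tr}|E|\le4k^{5/3}$, where $|E|=(E^2)^{1/2}$. Also, $\lambda_i(A)\le\sigma(1+\kappa_i)$, so (11) gives $\tau_k(A)\le4k^{2/3}\sigma$.

Put $\ell=85k^{2/3}\sigma$. Apply Lemma 1 to $|E|$ and Theorem 1 to $m$. With the stated probability,
$$\|D^\top ED\|\le\ell,\qquad\|S_\ell\|\le157k^{2/3}\sigma.\tag{12}$$

Define
$$G=D^\top AD+\ell I,\qquad\bar G=D^\top(\nabla^2f(\bar x)+\sigma I)D+2\ell I.$$
The matrix $\bar G$ is known, and (12) gives $G\preceq\bar G\preceq3G$. To correct a point $s$, start from $z=0$ and repeat
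$$z\leftarrow z-\bar G^{-1}\big(D^\top\nabla m(s+Dz)+\ell z\big)$$
$j=O(\ln\Xi)$ times, where $(2/3)^j(1+\kappa_1)\le1$. Set $\pi(s)=s+Dz$. Then $z=-BD^\top\nabla m(s)$, with
$$B=G^{-1/2}\Big(I-\big(I-G^{1/2}\bar G^{-1}G^{1/2}\big)^j\Big)G^{-1/2}.$$
This matrix is symmetric, and $(1-(2/3)^j)G^{-1}\preceq B\preceq G^{-1}$. Hence $BGB\preceq B$, so $\pi$ is a correction in the sense of Definition 2. Its reduced Hessian satisfies $S\preceq S_\ell+(2/3)^jA$. Together with $S\preceq A$ and (11), this gives
$$\|S\|\le158k^{2/3}\sigma,\qquad\sum_i\sqrt{\lambda_i(S)/\sigma}\le14k^{4/3}.$$

Thus (6) holds with $L=640k^{2/3}\sigma$, $T=\lceil500k^{1/3}\rceil$ and $q$ a suitable constant multiple of $k\ln k$. By Theorem 2 and $A\succeq\sigma I/4$, one run of Algorithm 2 multiplies the mean squared distance to $A^{-1}b$ by at most $192L/(\sigma T^2)\le1/2$.

The routine starts at $0$ and performs $\lceil2\log_2(1/\delta)\rceil$ runs, each from the previous output. A run has $O(k^{1/3}\ln\Xi)$ iterations, and each iteration uses $O(k\ln\Xi)$ directional derivatives. ∎

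### 4.2 Complete algorithm

Below, each occurrence of $\xi$ denotes a new Gaussian vector. Let $j_0\ge0$ be the least integer with $(3/2)^{j_0}\ge2\kappa_1$.

**Algorithm 3 (nonconvex algorithm).** For $t=0,\dots,K-1$, perform the following steps.

1. If $\lceil k^{2/3}\rceil$ divides $t$, set $\bar x=x_t$, draw a new $D$, and build the model Hessian $D^\top\nabla^2f(\bar x)D$.
2. For $\sigma=(3/2)^{j_0},\dots,3/2,1$, do the following. Start from $v=0$ and repeat $J$ times
$$v\leftarrow\tfrac{3\sigma}5\operatorname{Solve}(x_t,\sigma,v)+\xi.$$
If one of the points $x_t\pm v/(4\|v\|)$ decreases $f$ by at least $1/192$, take it as $x_{t+1}$ and go to the next $t$.
3. Set $s=-\operatorname{Solve}(x_t,1,\nabla f(x_t))+\eta\xi$. If $\|s\|\le1/2$, return $x_t+s$. Otherwise set $x_{t+1}=x_t+s/(2\|s\|)$.

Step 2 is a shifted inverse iteration that looks for negative curvature. The gradient in Step 3 is never formed, because Solve needs only its inner products with sample directions. The added noise, a standard device in adaptive data analysis, keeps the iterates almost independent of $D$.

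### 4.3 Complexity

Call an invocation of Solve *valid* if $\nabla^2f(x)+\sigma I\succeq\sigma I/4$. The *ideal run* is Algorithm 3 with Solve replaced by the exact vector $A^{-1}b$, stopped at any invalid call.

**Lemma 7.** *With probability at least $0.97$, all calls in the ideal run are valid and have $\|b\|\le\Xi^{c_2}$, and the run returns a point $x$ with $\|\nabla f(x)\|\le1$ and $\nabla^2f(x)\succeq-I$.*

*Proof.* Fix an iteration, and write $H=\nabla^2f(x_t)$ and $g=\nabla f(x_t)$. The first shift is valid. If $H\succeq-\sigma I/2$, then the next shift $2\sigma/3$ is valid too.

Consider the first shift with $\lambda_n(H)<-\sigma/2$, if it is reached. In an eigenbasis of $H$, the coordinates of the final $v$ are centered Gaussians. The update multiplies the last coordinate by at least $6/5$, so $v_n$ has variance at least $(6/5)^{2J-2}$. It multiplies the coordinates with eigenvalue at least $-\sigma/4$ by at most $4/5$, so their sum of squares $Y$ has mean at most $3n$. We have
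$$v^\top(H+\sigma I/4)v\le\tfrac\sigma4\big(-v_n^2+(4\kappa_1+1)Y\big).$$
For large $c_1$, this is negative except with probability $1/(100K)$. Then $d=v/(4\|v\|)$ satisfies
$$\tfrac12\big(f(x_t+d)+f(x_t-d)\big)-f(x_t)\le-\tfrac1{128}+\tfrac1{384}=-\tfrac1{192},$$
and Step 2 moves. Apart from this exceptional event, all calls are valid, and Step 3 is reached only if $H\succeq-I/2$.

In Step 3, put $A=H+I$ and $\rho=g+As=\eta A\xi$. By Markov's inequality, $\|\rho\|\le1/16$ except with probability $1/(100K)$. If $\|s\|\le1/2$, then
$$\|\nabla f(x_t+s)\|\le\|\rho-s\|+\tfrac12\|s\|^2<1,\qquad\nabla^2f(x_t+s)\succeq-I.$$
Otherwise the step is $d=\theta s$, with $0<\theta<1$ and $\|d\|=1/2$, and
$$f(x_t+d)-f(x_t)\le\rho^\top d-\big(\theta-\tfrac{\theta^2}2\big)s^\top As-\tfrac12\|d\|^2+\tfrac16\|d\|^3\le-\tfrac7{96}.$$
Every iteration that does not return therefore decreases $f$ by at least $1/192$. By the choice of $K$, the run returns.

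It remains to bound $b$. We have $\|g\|^2\le2\kappa_1(f(x_t)-f_{\rm low})\le\Xi$. At a valid shift, every intermediate $v$ satisfies $\mathbb E\|v\|^2\le nJ(12/5)^{2J}$. There are $O(K\ln^2\Xi)$ calls. For large $c_2$, Markov's inequality shows that all of them have $\|b\|\le\Xi^{c_2}$, except with probability $0.01$. ∎

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold. Implement Algorithm 3 by finite differences with a sufficiently small sampling radius, determined by the given parameters. With probability at least $2/3$, it returns a point $x$ which, in the original scaling, satisfies*
$$\|\nabla f(x)\|\le\epsilon,\qquad\nabla^2f(x)\succeq-\sqrt{M\epsilon}\,I.$$
*It uses $O\big((\mathcal N'^{\,3/2}+\mathcal N'K)\ln^7\Xi\big)$ function evaluations.*

*Proof.* We first treat the finite differences. Solve and Step 1 need only quantities of the forms $u^\top\nabla^2f(x)w$ and $u^\top\nabla f(x)$. Apply (2) to $\Delta u$ and $\Delta w$ and divide by $\Delta^2$. This gives the first quantity with error at most $\Delta\|u\|\|w\|(\|u\|+\|w\|)$. A forward difference gives the second with error at most $\Delta\kappa_1\|u\|^2/2$. Each uses $O(1)$ evaluations.

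Choose a bound that $\|D\|$ exceeds with probability at most $\delta$, and that the norms of the new Gaussian matrices in one call exceed with total probability at most $\delta$. Consider a valid call in which these bounds, (12) and $\|b\|\le\Xi^{c_2}$ hold. The routine performs a fixed number of additions and multiplications on bounded data, and it inverts one matrix $\bar G\succeq I$. By induction over these operations, finite differences change its output by $O(\Delta)$ for small $\Delta$, with a constant depending only on $n$, $K$ and $\kappa_1$. Choose $\Delta$ so that this change is at most $\delta$.

We next couple the actual run with the ideal run. Draw all matrices $D$ in advance. The ideal run is independent of them. Steps have length at most $1/2$, so $\|x_t-\bar x\|\le k^{2/3}$. By Lemma 6, the probability that (12) or the bound on $\|D\|$ fails at some valid call of the ideal run is
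$$O\big(K\ln^2\Xi\,(e^{-k/2}+\delta)\big).$$

Suppose that the two runs agree before a call at which all these conditions hold. Each run adds Gaussian noise with standard deviation at least $\eta$ to its scaled solution. Two such Gaussians, with equal covariance and means $y,y'$, have total variation distance at most $\|y-y'\|/\eta$. Since $\|A^{-1}b\|\le4\|b\|/\sigma$, Lemma 6 bounds the distance between the two conditional laws by
$$\delta+\big(\delta+4\delta\,\Xi^{c_2}\big)/\eta.$$
Couple the two noisy vectors maximally. This preserves the conditional law of the ideal run, and hence its independence of the matrices $D$. All later decisions use the output of Solve only through these noisy vectors.

Summing over the $O(K\ln^2\Xi)$ calls, and taking $c_3$ large, the additional failure probability is at most $0.1$. Lemma 7 now gives the stated guarantee.

Finally, Step 1 uses $O(k^2(1+K/k^{2/3}))$ evaluations in total. The calls to Solve use $O(Kk^{4/3}\ln^5\Xi)$. Substituting the value of $k$ completes the proof. ∎

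For example, let $\lambda_i=i^{-\nu}$ with $\nu>2$, and fix $M$ and $f(x_0)-f_{\rm low}$. Theorem 6 gives
$$\widetilde O\big(n^{3/2}+n\epsilon^{-3/2}+\epsilon^{-3/2-2/(3\nu+2)}\big)$$
evaluations. The last exponent is below the $7/4$ of [7] for every $\nu>2$.

## 5 Conclusion

We determined, up to logarithmic factors, the number of exact function values needed to minimize a convex quadratic under arbitrary eigenvalue bounds with $\kappa_1\ge32$. The result suggests a simple allocation of a budget $N$. Up to logarithms, one should build a determined quadratic model on $\sqrt N$ random directions and retain it. One should then perform $\sqrt N$ momentum iterations, each with $\sqrt N$ fresh directions. Under fast eigenvalue decay, this combination is polynomially better than either of the two schemes in Theorem 5. Refreshing the retained model occasionally also improves the known bounds for nonconvex problems with a Lipschitz Hessian and decaying singular values.

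Several questions remain open. We have not proved a lower bound matching Theorem 6, or determined whether (1) extends to nonquadratic convex functions. The constants and logarithmic factors are not optimized, and the algorithms have not been tested numerically. The sampling radius in Theorem 6 may be very small, so noisy function values would require a separate analysis.
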